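# OPTIMAL AND PREDETERMINED PARTITIONS FOR CONTINUOUS-TIME QUADRATIC FRACTIONAL PROGRAMMING PROBLEMS WITH CONSTANT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the choice of the time partition when a continuous-time quadratic fractional programming problem (CQFP) is solved by step functions. The coefficients are constant, and the right-hand side is nonnegative, nondecreasing, concave and Lipschitz. We show that one partition is at least as good as another for all such problems if and only if an explicit system of linear inequalities is solvable. Sorting the steps into nondecreasing order never lowers the attainable ratio. For a given number of cells, the partitions with nondecreasing steps are exactly those that can be uniquely optimal. It follows that a good partition can be fixed in advance. For $n\ge2$ and $0<\delta\le T/n$, one geometric partition of $[0,T]$ with
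$$n+\left\lceil \frac{\log (T/(n\delta))}{\log (n/(n-1))}\right\rceil$$
cells is, for every such problem, at least as good as every partition having at most $n$ cells, all of length at least $\delta$. No partition with fewer cells has this property. Without the restriction on lengths, a geometric partition matches the best step function with $n$ pieces to within $\varepsilon$. Its size grows like $n\log(1/\varepsilon)$ as $\varepsilon\to0$, and this order is optimal.

*Mathematics Subject Classification*: 90C20, 90C32, 90C48, 49M25.

*Key words and phrases*: Continuous-time quadratic fractional programming, Step functions, Comparison of partitions, Rearrangement, Geometric partition.

## 1. INTRODUCTION

This article is concerned with maximizing a ratio of two quadratic integral functionals under linear constraints of Volterra type. This is the *continuous-time quadratic fractional programming problem* (CQFP), stated precisely in Section 2. Its constraints come from the bottleneck problem of Bellman [1], whose duality theory was developed by Tyndall [15] and Levinson [9]. Discretization of time is a basic tool for this family of problems. Wu [18] worked with nonuniform partitions, and Shindin and Weiss [14] bounded the optimal value from both sides by discrete problems. For separated linear problems, Pullan [13] and Luo and Bertsimas [10] gave algorithms that adapt the partition to the data.

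For fractional objectives, Wen [16] combined discretization with the parametric method. Lur, Ho, Lu and Wen [11] extended this approach to (CQFP), building on [17]. They divide $[0,T]$ into $n$ equal cells, enclose the optimal value in an interval, and determine beforehand an $n$ that meets a given tolerance. Thus the number of cells is a decision in their method, while the position of the cells is not. We ask *which partition should be predetermined, and whether it can compete with a partition fitted to the data*.

We answer this question when the coefficients are constant and the right-hand side is nonnegative, nondecreasing, concave and Lipschitz. Say that one partition *dominates* another if, for every such problem, its best feasible step function is at least as good. Our results are the following.

- Dominance is equivalent to the solvability of a linear system. It is also equivalent to a universal improvement of the natural upper bound (Theorem 3.1). If the dominated partition has nondecreasing steps, the system reduces to one inequality per cell (Theorem 3.2).
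- Among all orderings of given step lengths, the nondecreasing one is always best and the nonincreasing one is always worst. We determine all comparisons between orderings that are valid whatever the lengths are (Theorem 4.1).
- Every problem has an optimal partition into $n$ cells with nondecreasing steps, and every partition of this kind is the unique optimum of some problem (Theorem 5.1).
- One geometric partition dominates all partitions with at most $n$ cells of length at least $\delta$, and we find the exact minimum size of such a partition (Theorem 6.1). Without the lower bound on the lengths, a logarithmic factor in the number of cells is sufficient and necessary to come within $\varepsilon$ of the best partition (Theorems 6.2 and 6.3).

Remark 5.1 shows that the rule of nondecreasing steps fails for the general time-dependent data allowed in [11].

It is standard that refining a partition improves the value. Comparisons of Riemann sums on different uniform partitions are also classical; see Bennett and Jameson [2]. We know of no published characterization of dominance for continuous-time programs. The closest predecessor of Section 6 is the work of Fleischer and Sethuraman [7], who used geometrically growing cells to approximate the continuous optimum of a separated linear problem. Here the benchmark is the best partition of a given size, and Theorem 6.1 involves no approximation error. The form of Theorem 3.1, and its proof by separation, are modeled on Blackwell's comparison of experiments [3]. Other borrowed ideas are credited where they occur.

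Section 2 introduces the discrete problems. Section 3 characterizes dominance, and Section 4 applies the characterization to rearrangements. Optimal partitions are described in Section 5. Section 6 treats predetermined partitions and gives a computational procedure. Section 7 concludes.

## 2. STEP-FUNCTION SOLUTIONS OF THE PROBLEM (CQFP)

Let $T>0$, and write
$$F(\mathbf x)=\tfrac12\mathbf x^\top D\mathbf x+\mathbf f^\top\mathbf x,\qquad H(\mathbf x)=\tfrac12\mathbf x^\top E\mathbf x+\mathbf h^\top\mathbf x .$$
We consider the problem
$$
\begin{aligned}
\text{(CQFP)}\quad&\text{maximize}&&\frac{\mu+\int_0^TF(\mathbf x(t))\,dt}{\xi+\int_0^TH(\mathbf x(t))\,dt}\\
&\text{subject to}&&B\mathbf x(t)\le \mathbf g(t)+\int_0^tK\mathbf x(s)\,ds\quad\text{for all }t\in[0,T],\\
&&&\mathbf x\in L^\infty([0,T],\mathbb R^q_+),
\end{aligned}
$$
under the following standing assumptions.

- $B$ and $K$ are constant nonnegative $p\times q$ matrices, and no column of $B$ is zero.
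- $D$ and $E$ are constant symmetric matrices, with $D$ negative semi-definite and $E$ positive semi-definite. Also $\mathbf f\in\mathbb R^q$, $\mathbf h\in\mathbb R^q_+$, $\mu\ge0$ and $\xi>0$.
- Each component of $\mathbf g$ is nonnegative, nondecreasing, concave and Lipschitz on $[0,T]$. For example, $\mathbf g$ may be constant.

An *instance* is a choice of $p$, $q$ and data satisfying these assumptions. Its optimal value is $V(\mathrm{CQFP})$. An instance is *linear* if $D=E=0$, $\mathbf h=\mathbf 0$, $\mu=0$, $\xi=1$ and $\mathbf g$ is constant.

A partition $\mathcal P=\{0=t_0<\dots<t_n=T\}$ has *cells* $[t_{l-1},t_l)$ and *steps* $\alpha_l=t_l-t_{l-1}$. We also write $\mathcal P=(\alpha_1,\dots,\alpha_n)$, and $\alpha(t)$ denotes the length of the cell containing $t\in[0,T)$. A second partition will be denoted by $\mathcal Q=\{0=s_0<\dots<s_m=T\}$, with steps $\beta_k$.

Let $S^-(\mathcal P)$ be the set of tuples $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$ of vectors in $\mathbb R_+^q$ such that
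$$B\mathbf x_l\le\mathbf g(t_{l-1})+K\sum_{r<l}\alpha_r\mathbf x_r\qquad(l=1,\dots,n).\tag{1}$$
Define $S^+(\mathcal P)$ in the same way by the constraints
$$B\mathbf x_l\le\mathbf g(t_l)+K\sum_{r\le l}\alpha_r\mathbf x_r\qquad(l=1,\dots,n).\tag{2}$$
Put
$$\varphi_{\mathcal P}(\mathbf x)=\frac{\mu+\sum_l\alpha_lF(\mathbf x_l)}{\xi+\sum_l\alpha_lH(\mathbf x_l)},\qquad \lambda^\pm(\mathcal P)=\sup_{\mathbf x\in S^\pm(\mathcal P)}\varphi_{\mathcal P}(\mathbf x).$$
We allow $\lambda^+(\mathcal P)=\infty$. For the uniform partition, $\lambda^-(\mathcal P)$ is the lower bound $\lambda_n^L$ of [11].

Since $\mathbf 0$ is feasible, $\lambda^\pm(\mathcal P)\ge0$, so points with a negative numerator can be ignored. Hence, to compare two of these suprema, it suffices to map one feasible set into the other without decreasing the numerator or increasing the denominator.

We shall use the constants
$$\sigma=\min\{B_{ij}:B_{ij}>0\},\qquad \nu=\max_i\sum_jK_{ij},\qquad \rho=\frac\nu\sigma,\qquad M=\frac{e^{\rho T}}{\sigma}\max_i g_i(T),$$
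and the number
$$\Lambda_n=\sup\{\lambda^-(\mathcal P):\mathcal P\text{ has at most }n\text{ cells}\}.$$

**Lemma 2.1.** *For every instance we have the following.*

(i) *The step function with value $\mathbf x_l$ on the $l$th cell, and $\mathbf x_n$ at $T$, is feasible for* (CQFP) *if and only if $\mathbf x\in S^-(\mathcal P)$. Thus $\Lambda_n$ is the best ratio of a feasible step function with at most $n$ pieces.*

(ii) *$\lambda^-(\mathcal P)\le V(\mathrm{CQFP})\le\lambda^+(\mathcal P)$.*

(iii) *If $\mathbf x\in S^-(\mathcal P)$, then $\|\mathbf x_l\|_\infty\le M$ for all $l$. The supremum $\Lambda_n$ is attained.*

*Proof.* The right-hand side of the constraint in (CQFP) is nondecreasing in $t$. For a step function, the constraint is therefore tightest at the left end of each cell. This gives (i) and the first inequality in (ii). The cell averages of a feasible function satisfy (2), so Jensen's inequality gives the second inequality.

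Every column of $B$ has an entry at least $\sigma$. Hence (1) yields
$$\|\mathbf x_l\|_\infty\le \frac1\sigma\max_ig_i(T)+\rho\sum_{r<l}\alpha_r\|\mathbf x_r\|_\infty .$$
By induction, $\|\mathbf x_l\|_\infty\le\sigma^{-1}\max_ig_i(T)\prod_{r<l}(1+\rho\alpha_r)\le M$. This argument allows zero steps. So the pairs $(\alpha,\mathbf x)$ with $\alpha\ge0$, $\sum_l\alpha_l=T$, $\mathbf x\ge0$ and (1) form a compact set, on which the ratio is continuous. Deleting the zero steps from a maximizer proves (iii). ■

## 3. COMPARISON OF TWO PARTITIONS

We say that $\mathcal Q$ *dominates* $\mathcal P$, and write $\mathcal P\preceq\mathcal Q$, if $\lambda^-(\mathcal P)\le\lambda^-(\mathcal Q)$ for every instance on $[0,T]$. This relation is transitive. By Lemma 2.1(i), a refinement of $\mathcal P$ dominates $\mathcal P$.

A nonnegative $m\times n$ matrix $R$ is called a *comparison matrix* for $(\mathcal P,\mathcal Q)$ if, for all $k$ and $l$,
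$$\sum_rR_{kr}=\beta_k,\qquad\sum_jR_{jl}=\alpha_l,\tag{3}$$
and
$$\alpha_l\sum_{r>l}R_{kr}\le\beta_k\sum_{j<k}R_{jl}.\tag{4}$$
Subtracting both sides of (4) from $\alpha_l\beta_k$ shows that, given (3), it is equivalent to
$$\beta_k\sum_{j\ge k}R_{jl}\le\alpha_l\sum_{r\le l}R_{kr}.\tag{5}$$
One may regard $R_{kl}$ as the time that the $k$th cell of $\mathcal Q$ spends on the plan of the $l$th cell of $\mathcal P$.

**Lemma 3.1.** *Let $R\ge0$ satisfy* (3), *let $\mathbf x\in S^-(\mathcal P)$, and put $\mathbf x_k'=\beta_k^{-1}\sum_lR_{kl}\mathbf x_l$. Then*
$$\sum_k\beta_kF(\mathbf x'_k)\ge\sum_l\alpha_lF(\mathbf x_l),\qquad \sum_k\beta_kH(\mathbf x'_k)\le\sum_l\alpha_lH(\mathbf x_l).\tag{6}$$
*If* (4) *holds for a given $k$ and all $l$, then $\mathbf x'$ satisfies the $k$th constraint of $S^-(\mathcal Q)$.*

*Proof.* The inequalities (6) follow from (3) and Jensen's inequality. Summing (4) over $l$ gives $\sum_rR_{kr}t_{r-1}\le\beta_ks_{k-1}$. Since $\mathbf g$ is concave and nondecreasing, it follows that
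$$\beta_k^{-1}\sum_rR_{kr}\,\mathbf g(t_{r-1})\le\mathbf g(s_{k-1}).$$
Now average the constraints (1) with the weights $R_{kr}/\beta_k$. Using (4) and $K\mathbf x_l\ge\mathbf 0$, we obtain
$$
\begin{aligned}
B\mathbf x_k'&\le\mathbf g(s_{k-1})+\sum_l\Big(\frac{\alpha_l}{\beta_k}\sum_{r>l}R_{kr}\Big)K\mathbf x_l\\
&\le\mathbf g(s_{k-1})+\sum_l\sum_{j<k}R_{jl}K\mathbf x_l=\mathbf g(s_{k-1})+K\sum_{j<k}\beta_j\mathbf x_j'.\qquad■
\end{aligned}
$$

**Theorem 3.1.** *For partitions $\mathcal P$ and $\mathcal Q$ of $[0,T]$, the following are equivalent.*

(i) *$\mathcal P\preceq\mathcal Q$.*

(ii) *$\lambda^+(\mathcal Q)\le\lambda^+(\mathcal P)$ for every instance.*

(iii) *A comparison matrix for $(\mathcal P,\mathcal Q)$ exists.*

*If* (iii) *fails, then each of* (i) *and* (ii) *fails for a linear instance.*

*Proof.* Lemma 3.1 shows that (iii) implies (i).

To show that (iii) implies (ii), take $\mathbf x'\in S^+(\mathcal Q)$ and put $\mathbf x_l=\alpha_l^{-1}\sum_jR_{jl}\mathbf x_j'$. Summing (5) over $k$ gives $\sum_jR_{jl}s_j\le\alpha_lt_l$. Averaging the constraints of $S^+(\mathcal Q)$ and using (5), we get
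$$B\mathbf x_l\le\mathbf g(t_l)+\sum_k\Big(\frac{\beta_k}{\alpha_l}\sum_{j\ge k}R_{jl}\Big)K\mathbf x_k'\le\mathbf g(t_l)+K\sum_{r\le l}\alpha_r\mathbf x_r .$$
Thus $\mathbf x\in S^+(\mathcal P)$, and Jensen's inequality gives (ii).

Next, suppose that (i) holds for all linear instances. Take $q=n$ and consider the constraints
$$\sum_{l=1}^nx_l(t)\le1,\qquad\alpha_l\sum_{r>l}x_r(t)\le\int_0^tx_l(s)\,ds\quad(l=1,\dots,n).\tag{7}$$
The tuple of unit vectors $(\mathbf e_1,\dots,\mathbf e_n)$ belongs to $S^-(\mathcal P)$. Hence $\lambda^-(\mathcal P)\ge\mathbf f^\top\alpha$ for every $\mathbf f\in\mathbb R^n$. The set
$$Y=\Big\{\sum_k\beta_k\mathbf z_k:\mathbf z\in S^-(\mathcal Q)\Big\}$$
is compact and convex, and $\lambda^-(\mathcal Q)=\max_{\mathbf y\in Y}\mathbf f^\top\mathbf y$. If $\alpha\notin Y$, a separating vector $\mathbf f$ would contradict (i). So there is $\mathbf z\in S^-(\mathcal Q)$ with $\sum_k\beta_k\mathbf z_k=\alpha$.

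Put $R_{kl}=\beta_kz_{kl}$, where $z_{kl}$ is the $l$th component of $\mathbf z_k$. The column sums of $R$ are the $\alpha_l$. The row sums are at most the $\beta_k$, and their total is $T$, so they equal the $\beta_k$. The remaining constraints in (7), written for the $k$th cell and multiplied by $\beta_k$, are exactly (4).

Finally, suppose that (ii) holds for all linear instances. Take $q=m$ and the constraints
$$\sum_{k=1}^mx_k(t)\le1,\qquad\beta_k\sum_{j\ge k}x_j(t)\le\int_0^tx_k(s)\,ds\quad(k=1,\dots,m).$$
Now $(\mathbf e_1,\dots,\mathbf e_m)\in S^+(\mathcal Q)$. The same separation argument gives $\mathbf z\in S^+(\mathcal P)$ with $\sum_l\alpha_l\mathbf z_l=\beta$. The matrix $R_{kl}=\alpha_lz_{lk}$ then satisfies (3) and (5). ■

Dominance can therefore be decided by one linear program. When it holds, the interval $[\lambda^-(\mathcal Q),\lambda^+(\mathcal Q)]$ lies inside the interval of $\mathcal P$ for every instance. The next two lemmas lead to a closed-form criterion in the case that matters most.

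**Lemma 3.2.** *If $\mathcal P\preceq\mathcal Q$, then*

(i) *$m\ge n$, and $s_k\le t_k$ for $k\le n$;*

(ii) *$\beta_k\le\max\{\alpha_l:t_{l-1}\le s_{k-1}\}$ for every $k$.*

*Proof.* Let $R$ be a comparison matrix. We claim that $R_{kr}=0$ for $r>k$. Suppose that $k\le n$ and that the claim holds for the earlier rows. Then $R_{jk}=0$ for $j<k$, and (4) with $l=k$ gives the claim for row $k$. So the mass of the first $k$ rows lies in the first $k$ columns. Hence $s_k\le t_k$ for $k\le\min\{m,n\}$, which also excludes $m<n$.

For (ii), let $l$ be the least index with $R_{kl}>0$. By (5), $\beta_kR_{kl}\le\alpha_lR_{kl}$, so $\beta_k\le\alpha_l$. For $r<l$, inequality (5) at $(k,r)$ shows that $R_{jr}=0$ for all $j\ge k$. So the mass of the first $l-1$ columns lies in the first $k-1$ rows, and $t_{l-1}\le s_{k-1}$. ■

The *overlap matrix* is defined by letting $R_{kl}$ be the length of $[s_{k-1},s_k)\cap[t_{l-1},t_l)$. It satisfies (3).

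**Lemma 3.3.** *Suppose that $\alpha_1\le\dots\le\alpha_n$ and that $\beta_k\le\alpha(s_{k-1})$ for a given $k$. Then the overlap matrix satisfies* (4) *for this $k$ and all $l$.*

*Proof.* If $t_l\ge s_k$, the left side of (4) vanishes. If $t_l\le s_{k-1}$, both sides equal $\alpha_l\beta_k$. Otherwise $w=t_l-s_{k-1}$ satisfies $0<w<\beta_k\le\alpha(s_{k-1})\le\alpha_l$. Then (4) reads $\alpha_l(\beta_k-w)\le\beta_k(\alpha_l-w)$, which is true. ■

**Theorem 3.2.** *Let $\mathcal P$ have nondecreasing steps. Then $\mathcal P\preceq\mathcal Q$ if and only if*
$$\beta_k\le\alpha(s_{k-1})\qquad(k=1,\dots,m),$$
*that is, no cell of $\mathcal Q$ is longer than the cell of $\mathcal P$ in which it starts.*

*Proof.* Necessity is Lemma 3.2(ii). Sufficiency follows from Lemma 3.3 and Theorem 3.1. ■

**Remark 3.1.** For general $\mathcal P$, the overlap matrix does not suffice. Take $\mathcal P=(20,4,4)$ and $\mathcal Q=(2,10,16)$. The overlap matrix violates (4) at $(k,l)=(3,2)$, but
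$$R=\begin{pmatrix}2&0&0\\9&1&0\\9&3&4\end{pmatrix}$$
is a comparison matrix. Since $\min_k\beta_k<\min_l\alpha_l$, this example also shows that dominance does not require $\beta$ to be majorized by $\alpha$.

## 4. REARRANGEMENTS OF A PARTITION

In this section, $(\beta_1,\dots,\beta_n)$ is a permutation of $(\alpha_1,\dots,\alpha_n)$. Put
$$a_l(z)=\prod_{r<l}(1+\alpha_rz),\qquad b_k(z)=\prod_{j<k}(1+\beta_jz).$$
The polynomials $a_1,\dots,a_n$ form a basis of the polynomials of degree less than $n$. So there is a unique $n\times n$ matrix $\Gamma$ such that $b_k=\sum_l\Gamma_{kl}a_l$ for $k\le n$. The total nonnegativity of such change-of-basis matrices was studied by Galvin and Pacurar [8]. For us, entrywise nonnegativity is the relevant property.

**Proposition 4.1.** *For a rearrangement $\mathcal Q$ of $\mathcal P$, we have $\mathcal P\preceq\mathcal Q$ if and only if $\Gamma\ge0$.*

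*Proof.* Define strictly lower triangular matrices $U$ and $W$ by $U_{lr}=\alpha_r$ for $r<l$ and $W_{kj}=\beta_j$ for $j<k$. The vectors $\mathbf a=(a_1,\dots,a_n)^\top$ and $\mathbf b=(b_1,\dots,b_n)^\top$ satisfy
$$\mathbf a=\mathbf 1+zU\mathbf a,\qquad\mathbf b=\mathbf 1+zW\mathbf b,\qquad\alpha^\top\mathbf a=\beta^\top\mathbf b.\tag{8}$$
The last identity holds because $1+z\alpha^\top\mathbf a=a_{n+1}=b_{n+1}=1+z\beta^\top\mathbf b$. If we write $R_{kl}=\beta_kX_{kl}$, conditions (3) and (4) become
$$X\mathbf 1=\mathbf 1,\qquad\beta^\top X=\alpha^\top,\qquad XU\le WX.\tag{9}$$

Setting $z=0$ in $\mathbf b=\Gamma\mathbf a$ gives $\Gamma\mathbf 1=\mathbf 1$. Substituting $\mathbf b=\Gamma\mathbf a$ in (8), and using the linear independence of the $a_l$, gives $\Gamma U=W\Gamma$ and $\beta^\top\Gamma=\alpha^\top$. Thus $\Gamma$ satisfies (9), and it yields a comparison matrix whenever $\Gamma\ge0$.

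Conversely, let $X\ge0$ satisfy (9). Then
$$\beta^\top(WX-XU)\mathbf 1=\sum_{j<k}\beta_j\beta_k-\sum_{r<l}\alpha_r\alpha_l=0.$$
The matrix $WX-XU$ is nonnegative, so it vanishes. Hence $X\mathbf a=\mathbf 1+zWX\mathbf a$. Since $W$ is nilpotent, comparison with (8) gives $X\mathbf a=\mathbf b$. Therefore $\Gamma=X\ge0$. ■

**Lemma 4.1.** *Let $i<j$, and suppose that $\alpha_r\le\alpha_i$ for $i<r\le j$. Then the partition obtained by exchanging $\alpha_i$ and $\alpha_j$ dominates $\mathcal P$.*

*Proof.* We have $b_k=a_k$ unless $i<k\le j$. For these $k$, put $u_k=a_i\prod_{i<r<k}(1+\alpha_rz)$. Then $a_k=(1+\alpha_iz)u_k$ and $b_k=(1+\alpha_jz)u_k$. For $0<\gamma\le\alpha_i$,
$$(1+\gamma z)u_k=\frac\gamma{\alpha_i}\,a_k+\Big(1-\frac\gamma{\alpha_i}\Big)u_k\tag{10}$$
is a convex combination of $a_k$ and $u_k$.

Start from $u_{i+1}=a_i$ and apply (10) with $\gamma=\alpha_k$. By induction, every $u_k$ is a convex combination of $a_1,\dots,a_n$. Taking $\gamma=\alpha_j$ shows the same for $b_k$. Proposition 4.1 now applies. ■

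Identity (10) is the device that Cumani [5] used to reorder the phases of an acyclic phase-type distribution.

For a permutation $\pi$ of $\{1,\dots,n\}$, let $d_\pi(i)$ be the number of letters larger than $i$ that precede $i$ in the word $\pi(1)\cdots\pi(n)$. This inversion table determines $\pi$. For lengths $0<c_1<\dots<c_n$, let $\mathcal P_\pi(c)=(c_{\pi(1)},\dots,c_{\pi(n)})$, a partition of $[0,\sum_ic_i]$.

**Theorem 4.1.**

(i) *Let $\mathcal P^\uparrow$ and $\mathcal P^\downarrow$ be the nondecreasing and nonincreasing rearrangements of $\mathcal P$. Then $\mathcal P^\downarrow\preceq\mathcal P\preceq\mathcal P^\uparrow$.*

(ii) *We have $\mathcal P_\pi(c)\preceq\mathcal P_\omega(c)$ for all $0<c_1<\dots<c_n$ if and only if $d_\omega(i)\le d_\pi(i)$ for every $i$.*

*Proof.* Part (i) follows by repeated use of Lemma 4.1 with $j=i+1$.

For (ii), suppose that $d_\omega\le d_\pi$, and that $d_\omega(i)<d_\pi(i)$ for some $i$. In $\pi$, exchange the letter $i$ with the nearest larger letter on its left. All letters between the two are smaller than $i$, so Lemma 4.1 applies. The exchange lowers $d_\pi(i)$ by one. It preserves the relative order of the letters larger than $i$. For each letter smaller than $i$, it only interchanges two larger letters. So the other entries of the table do not change, and finitely many exchanges lead to $\omega$.

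Conversely, suppose that dominance holds for all $c$, and fix $i$. Let $c_j\to0$ for $j<i$, $c_i\to1$, and $c_j\to2$ for $j>i$. The comparison matrices are bounded, and (3) and (4) pass to the limit along a subsequence.

After deleting zero rows and columns, we obtain a comparison matrix for two partitions. Each has one step equal to $1$, and all its other steps equal $2$. The unit step is in position $d_\pi(i)+1$ in the first partition and in position $d_\omega(i)+1$ in the second. If $d_\omega(i)>d_\pi(i)$, then $k=d_\pi(i)+1$ gives $s_k=2k>2k-1=t_k$. This contradicts Lemma 3.2(i). ■

**Remark 4.1.** Up to reversing positions and values, the coordinatewise order on inversion tables is the *middle order* of Bouvel, Ferrari and Tenner [4], which lies between the weak and Bruhat orders. Particular lengths may admit further comparisons. For $\mathcal P=(60,10,30,15,12)$ and $\mathcal Q=(15,12,60,10,30)$, one finds
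$$4b_2=3a_1+a_2,\quad10b_3=6a_1+a_2+3a_3,\quad10b_4=a_2+3a_3+6a_4,\quad10b_5=3a_3+3a_4+4a_5 .$$
Hence $\mathcal P\preceq\mathcal Q$, although the shortest step has moved to the right.

## 5. OPTIMAL PARTITIONS

We can now say exactly which partitions with $n$ cells deserve consideration.

**Theorem 5.1.** *Let $n\ge1$.*

(i) *For every instance, $\Lambda_n$ is attained by a partition with exactly $n$ cells and nondecreasing steps.*

(ii) *Let $\mathcal P$ have $n$ cells and nondecreasing steps. Then there is a linear instance for which $\mathcal P$ is the only partition with at most $n$ cells that attains $\Lambda_n$.*

*Proof.* For (i), take a maximizer from Lemma 2.1(iii), refine it to $n$ cells, and apply Theorem 4.1(i).

For (ii), take $q=n$ and maximize $\int_0^Tx_n(t)\,dt$ subject to
$$x_l(t)\le1\quad(l\le n),\qquad\alpha_lx_{l+1}(t)\le\int_0^tx_l(s)\,ds\quad(l<n).\tag{11}$$
Since $(\mathbf e_1,\dots,\mathbf e_n)\in S^-(\mathcal P)$, we have $\lambda^-(\mathcal P)\ge\alpha_n$.

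Let $\mathcal Q$ have $m\le n$ cells, and let $\mathbf z\in S^-(\mathcal Q)$. Induction on $l$ gives $z_{kl}=0$ for $k<l$. Hence $\lambda^-(\mathcal Q)=0$ if $m<n$. If $m=n$, the objective value is $\beta_nz_{nn}$, while $\alpha_lz_{l+1,l+1}\le\beta_lz_{ll}$ and $z_{jj}\le1$. Therefore
$$\lambda^-(\mathcal Q)\le\alpha_n\prod_{l=j}^n\frac{\beta_l}{\alpha_l}\qquad(j=1,\dots,n).\tag{12}$$

Suppose that $\lambda^-(\mathcal Q)\ge\alpha_n$. Then $Z_j=\sum_{l\ge j}\log(\beta_l/\alpha_l)\ge0$ for every $j$. We use the summation by parts familiar from logarithmic majorization [12]. With $\alpha_0=0$,
$$0=\sum_l(\beta_l-\alpha_l)\ge\sum_l\alpha_l\log\frac{\beta_l}{\alpha_l}=\sum_j(\alpha_j-\alpha_{j-1})Z_j\ge0 .$$
So equality holds in each inequality $\beta_l/\alpha_l-1\ge\log(\beta_l/\alpha_l)$, and $\mathcal Q=\mathcal P$. ■

The order of the steps can matter a great deal. Let $\mathcal P$ consist of $r$ steps of length $a$ followed by $r$ steps of length $2a$. By (12), reversing the steps divides the value of the instance (11) by at least $2^r$.

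**Remark 5.1.** The restrictions on time dependence cannot simply be dropped. Let $T=q=1$ and $K=0$, and seek the best step function with two pieces for $\max\int_0^1f(t)x(t)\,dt$ subject to $0\le x(t)\le g(t)$.

- For $f=1$ and the convex function $g=t^2$, the unique best breakpoint is $2/3$.
- For $f=1$ and the decreasing function $g=1-t^2$, it is $1/\sqrt3$.
- For $f=2/3-t$ and $g=1$, it is $2/3$.

In each case the longer step comes first.

## 6. PREDETERMINED PARTITIONS

The optimal partition depends on the instance, and by Theorem 5.1(ii) it can be any partition with nondecreasing steps. Nevertheless, all these partitions obey a common lower bound on their cell lengths. Throughout this section, $n\ge2$ and $0<\delta\le T/n$.

**Lemma 6.1.** *Let $\mathcal P$ have at most $n$ cells and nondecreasing steps. If $\beta_k\le s_{k-1}/(n-1)$, then $\beta_k\le\alpha(s_{k-1})$.*

*Proof.* Let $s_{k-1}$ lie in the $l$th cell of $\mathcal P$. If this is the last cell, it contains $[s_{k-1},s_k)$, and we are done. Otherwise $l\le n-1$, and $s_{k-1}<t_l\le l\alpha_l\le(n-1)\alpha_l$. ■

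Define
$$\gamma_k=k\delta\quad(0\le k\le n),\qquad\gamma_k=n\delta\Big(\frac n{n-1}\Big)^{k-n}\quad(k\ge n).$$
Then $\gamma_k-\gamma_{k-1}=\max\{\delta,\gamma_{k-1}/(n-1)\}$. The least $k$ with $\gamma_k\ge T$ is
$$m(n,\delta)=n+\left\lceil\frac{\log(T/(n\delta))}{\log(n/(n-1))}\right\rceil\le n+\left\lceil n\log\frac T{n\delta}\right\rceil.\tag{13}$$
Let $\mathcal G(n,\delta)$ be the partition whose nodes are $T$ and the $\gamma_k$ with $k<m(n,\delta)$. It has $m(n,\delta)$ cells.

**Theorem 6.1.** *Let $\mathfrak P(n,\delta)$ be the family of partitions with at most $n$ cells, all of length at least $\delta$. A partition $\mathcal Q$ dominates every member of $\mathfrak P(n,\delta)$ if and only if*
$$\beta_k\le\max\Big\{\delta,\ \frac{s_{k-1}}{n-1}\Big\}\qquad\text{for every }k.\tag{14}$$
*In particular, $\mathcal G(n,\delta)$ has this property, and no partition with fewer than $m(n,\delta)$ cells has it.*

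*Proof.* Assume (14), and let $\mathcal P\in\mathfrak P(n,\delta)$. By Theorem 4.1(i), we may suppose that $\mathcal P$ has nondecreasing steps. Since all its steps are at least $\delta$, Lemma 6.1 gives $\beta_k\le\alpha(s_{k-1})$ for every $k$. So $\mathcal P\preceq\mathcal Q$ by Theorem 3.2.

Now suppose that (14) fails for some $k$. If $\beta_k>T/n$, Theorem 3.2 shows that $\mathcal Q$ does not dominate the uniform partition, which belongs to $\mathfrak P(n,\delta)$. Otherwise choose $a$ with
$$\max\{\delta,\ s_{k-1}/(n-1)\}<a<\beta_k\le T/n .$$
The partition $\mathcal P=(a,\dots,a,T-(n-1)a)$ with $n$ cells belongs to $\mathfrak P(n,\delta)$ and has nondecreasing steps. Since $s_{k-1}<(n-1)a$, we have $\alpha(s_{k-1})=a<\beta_k$. By Theorem 3.2, $\mathcal Q$ does not dominate $\mathcal P$.

Finally, $\mathcal G(n,\delta)$ satisfies (14). For any $\mathcal Q$ satisfying (14), induction gives $s_k\le\gamma_k$. Hence $\mathcal Q$ has at least $m(n,\delta)$ cells. ■

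A uniform partition needs $\lceil T/\delta\rceil$ cells to satisfy (14). For $n=10$ and $\delta=10^{-6}T$, this is one million cells, whereas $m(n,\delta)=120$.

Since (14) requires $\beta_1\le\delta$, no finite partition dominates all partitions with $n$ cells. We next show that the loss caused by shorter cells is small. Let $L$ be a Lipschitz constant of all the $g_i$, and let $\|\cdot\|_1$ denote the sum of the absolute values of the entries of a vector or matrix. Put
$$\bar\lambda=\frac{\mu+TM\|\mathbf f\|_1}\xi,\qquad\kappa=\|\mathbf f\|_1+M\|D\|_1+\bar\lambda\big(\|\mathbf h\|_1+M\|E\|_1\big),$$
and let $C$ be any positive number such that
$$C\ge\frac{\kappa\,(L+\nu M)\,e^{\rho T}}{\sigma\xi}.\tag{15}$$

**Theorem 6.2.** *For every instance satisfying* (15),
$$\lambda^-(\mathcal G(n,\delta))\ge\Lambda_n-Cn\delta^2 .$$
*In particular, let $\varepsilon>0$ and $\delta=\min\{T/n,\sqrt{\varepsilon/(Cn)}\}$. Then $\lambda^-(\mathcal G(n,\delta))\ge\Lambda_n-\varepsilon$, and the number of cells is at most*
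$$n+\left\lceil\frac n2\max\Big\{0,\ \log\frac{CT^2}{n\varepsilon}\Big\}\right\rceil .$$

*Proof.* By Theorem 5.1(i), there are a partition $\mathcal P$ with $n$ nondecreasing steps and a point $\mathbf x\in S^-(\mathcal P)$ with $\varphi_{\mathcal P}(\mathbf x)=\Lambda_n$. Let $\mathcal Q=\mathcal G(n,\delta)$, and define $\mathbf x'$ as in Lemma 3.1 using the overlap matrix. Thus $\mathbf x'_k$ is the average of the step function over the $k$th cell of $\mathcal Q$, and $\mathbf x'_k\in[0,M]^q$.

For $k\ge n$, we have $\beta_k\le s_{k-1}/(n-1)$. By Lemmas 6.1, 3.3 and 3.1, the $k$th constraint of $S^-(\mathcal Q)$ holds for $\mathbf x'$. For $k<n$, we have $\beta_k=\delta$, and we average the constraint of (CQFP) over the cell. In both cases,
$$B\mathbf x'_k\le\mathbf g(s_{k-1})+K\sum_{j<k}\beta_j\mathbf x'_j+\eta_k\mathbf 1,\tag{16}$$
where $\eta_k=(L+\nu M)\delta$ for $k<n$ and $\eta_k=0$ for $k\ge n$.

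We remove the violation by a primal counterpart of the exponential correction used for the dual problem in [11]. Define recursively
$$\theta_k=\frac{\eta_k}\sigma+\rho\sum_{j<k}\beta_j\theta_j,$$
and let $\tilde{\mathbf x}_k$ be the componentwise positive part of $\mathbf x'_k-\theta_k\mathbf 1$.

Fix a row $i$ of $B$. If $(B\tilde{\mathbf x}_k)_i=0$, the corresponding constraint holds, because its right-hand side is nonnegative. Otherwise some component with a coefficient at least $\sigma$ has been lowered by exactly $\theta_k$. Then (16) gives
$$
\begin{aligned}
(B\tilde{\mathbf x}_k)_i&\le(B\mathbf x'_k)_i-\sigma\theta_k\\
&\le g_i(s_{k-1})+\Big(K\sum_{j<k}\beta_j\mathbf x'_j\Big)_i-\nu\sum_{j<k}\beta_j\theta_j\\
&\le g_i(s_{k-1})+\Big(K\sum_{j<k}\beta_j\tilde{\mathbf x}_j\Big)_i .
\end{aligned}
$$
So $\tilde{\mathbf x}\in S^-(\mathcal Q)$.

The sums $\Theta_k=\sum_{j\le k}\beta_j\theta_j$ satisfy $\Theta_k=(1+\rho\beta_k)\Theta_{k-1}+\beta_k\eta_k/\sigma$. Hence
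$$\Theta_m\le\frac{e^{\rho T}(L+\nu M)}\sigma\,n\delta^2 .$$
Since $0\le\Lambda_n\le\bar\lambda$, the function $F-\Lambda_nH$ is $\kappa$-Lipschitz on $[0,M]^q$ for the maximum norm. By (6),
$$\mu-\Lambda_n\xi+\sum_k\beta_k(F-\Lambda_nH)(\tilde{\mathbf x}_k)\ \ge\ \mu-\Lambda_n\xi+\sum_l\alpha_l(F-\Lambda_nH)(\mathbf x_l)-\kappa\Theta_m=-\kappa\Theta_m .$$
Dividing by the denominator of $\varphi_{\mathcal Q}(\tilde{\mathbf x})$, which is at least $\xi$, proves the first assertion. The second follows from (13). ■

The logarithmic factor is necessary already for two variables and bounded data. For $0<\tau\le T$, consider the linear instance
$$\text{maximize }\int_0^Tx_2(t)\,dt\quad\text{subject to}\quad x_1(t)\le1,\quad x_2(t)\le\tau,\quad x_2(t)\le\int_0^tx_1(s)\,ds.\tag{17}$$
For fixed $T$, one constant $C$ satisfies (15) for all of these instances.

**Theorem 6.3.** *Let $0<\varepsilon<T^2/(n-1)$. Suppose that a partition $\mathcal Q$ with $m$ cells satisfies $\lambda^-(\mathcal Q)\ge\Lambda_n-\varepsilon$ for all the instances* (17). *Then*
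$$m\ge\frac{n-1}4\Big(\log\frac{T^2}{(n-1)\varepsilon}-3\Big).$$

*Proof.* Let $s(t)$ be the last node of $\mathcal Q$ not exceeding $t$. The choice $x_1=1$ is optimal in (17), so
$$V(\mathrm{CQFP})=\int_0^T\min\{t,\tau\}\,dt,\qquad\lambda^-(\mathcal Q)=\int_0^T\min\{s(t),\tau\}\,dt .$$
The difference is
$$\Delta(\tau)=\int_0^T\!\!\int_{s(t)}^t\mathbf 1_{\{u<\tau\}}\,du\,dt .$$
We use this formula also for $\tau>T$, where $\Delta(\tau)=\Delta(T)$.

Divide $[0,\tau]$ into $n-1$ equal cells, and add the cell $[\tau,T)$ if $\tau<T$. This partition has error $\tau^2/(2(n-1))$. The hypothesis therefore gives
$$\Delta(\tau)\le\varepsilon+\frac{\min\{\tau,T\}^2}{2(n-1)}\qquad(\tau>0).$$
Put $\tau_0=\sqrt{(n-1)\varepsilon}$ and $J=\log(T/\tau_0)>0$. Integration yields
$$\int_{\tau_0}^\infty\Delta(\tau)\,\frac{d\tau}{\tau^3}\le\frac{2J+3}{4(n-1)}.\tag{18}$$

The nodes of $\mathcal Q$ cut $[\tau_0,T]$ into at most $m$ intervals $[v_i,w_i]$. Their logarithmic lengths $J_i=\log(w_i/v_i)$ add up to $J$. By Fubini's theorem, the integral in (18) is at least
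$$\sum_i\int_{v_i}^{w_i}\frac{w_i-u}{2u^2}\,du=\frac12\sum_i\big(e^{J_i}-1-J_i\big)\ge\frac14\sum_iJ_i^2\ge\frac{J^2}{4m}.$$
Hence $m\ge(n-1)J^2/(2J+3)\ge(n-1)(2J-3)/4$, as claimed. ■

Theorem 6.2 leads to the following method, which requires no search over partitions.

**Computational Procedure:**

- **Step 1.** Choose the number $n\ge2$ of pieces to compete with and the tolerance $\varepsilon>0$. Compute $C$ from (15).
- **Step 2.** Set $\delta=\min\{T/n,\sqrt{\varepsilon/(Cn)}\}$ and form $\mathcal G=\mathcal G(n,\delta)$.
- **Step 3.** Maximize $\varphi_{\mathcal G}$ over $S^-(\mathcal G)$. This is a finite-dimensional concave-convex fractional program, to which Dinkelbach's method [6] applies.
- **Step 4.** Return the step function of a maximizer. It is feasible for (CQFP), and no feasible step function with at most $n$ pieces exceeds its ratio by more than $\varepsilon$.

## 7. CONCLUSIONS

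For (CQFP) with constant coefficients and a nonnegative, nondecreasing, concave Lipschitz right-hand side, dominance between partitions is described exactly by a linear system. Its main consequence is that short steps should come first. This limits what can be gained by fitting a partition to the data: a geometric partition, fixed in advance, does as well up to a prescribed tolerance at the price of a logarithmic factor in the number of cells. The size $m(n,\delta)$ in Theorem 6.1 is exact. Theorems 6.2 and 6.3 agree in order as $\varepsilon\to0$, and we have not determined the best constant in front of $n\log(1/\varepsilon)$.
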